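# Higher-Order Matrix Factorization against Manipulators: Polynomial-Time Guarantees and Statistical-Query Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many fake users an efficient collaborative filter can withstand. There are $m$ items and $n$ honest users, whose preferences form a bounded matrix of rank $r$. Each honest user rates about $d$ uniformly random items. For every fixed integer $t\ge1$ we prove three results. (I) If $n\ge m^t\log m$ and $d\gg r$, a polynomial-time variant of matrix factorization predicts the honest preferences with vanishing error against $o(nd^t/r^{\lceil t/2\rceil})$ arbitrary manipulators. (II) If $d\ge r\log(er)$ and $n\le m^{t+1-\varepsilon}/d^{3t+2}$, then $O(nd^t/r^{\lceil t/2\rceil})$ manipulators defeat every statistical-query algorithm that makes polynomially many queries at sampling accuracy. (III) With unlimited computation, enough users and $d\gg r\log(er)$, any fixed accuracy is attainable against exponentially many (in $d$) manipulators per honest user. In their common range, (I) and (II) give the same order in both $d$ and $r$.

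## 1. Introduction

Recommender systems learn from accounts that anyone can open, so fake profiles may far outnumber real ones. Wang & Xu (2012) studied how matrix factorization behaves under such profile injection. Their guarantee against general attacks covers about $\sqrt n$ manipulators among $n$ honest users. They closed by asking for a variant that provably withstands arbitrary manipulators.

A fake majority makes the true subspace unidentifiable, but it need not prevent prediction, because an honest user's own ratings indicate which other profiles are relevant to that user. The question is how many fake profiles $d$ ratings can screen out in polynomial time. Our answer depends on the size of the honest population:

| Honest users (up to a logarithm) | $m$ | $m^2$ | $m^3$ | $m^4$ | $m^t$ |
|---|---|---|---|---|---|
| Manipulators per honest user | $d/r$ | $d^2/r$ | $d^3/r^2$ | $d^4/r^2$ | $d^t/r^{\lceil t/2\rceil}$ |

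The paper makes three contributions. Section 3 shows that a convex program succeeds below each of these ratios, with no incoherence or condition number assumption and no trusted data. Section 4 builds an attack of matching size against statistical-query algorithms and low-degree tests, valid while $n$ is sufficiently below $m^{t+1}$. Section 5 shows that unlimited computation tolerates much more. Section 6 combines these results.

We briefly review earlier work. Guarantees for matrix completion with corrupted columns require the corrupted fraction to be small (Chen et al., 2016; Klopp et al., 2017). Adversarial majorities have been handled in crowdsourcing, where honest raters report on one common ground truth and a few trusted ratings are available. With honest fraction $\alpha$, Steinhardt et al. (2016) need $\tilde O(\alpha^{-3})$ ratings per rater. Meister & Valiant (2018) need only $d=O(\log(1/\alpha))$, but more than $m^d$ raters. Like Steinhardt et al. and Charikar et al. (2017), we fit every profile under one shared regularizer.

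Higher moments are known to improve the dependence on $\alpha$ in list-decodable mean estimation (Kothari et al., 2018; Diakonikolas et al., 2018) and batch regression (Diakonikolas et al., 2025). There too the honest samples share one parameter. Reducing our problem to that case by discretizing user preferences shrinks $\alpha$ exponentially in $r$. List-decodable subspace recovery (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021) assumes fully observed vectors. The link between limited independence and polynomial sample thresholds comes from random constraint satisfaction (Feldman et al., 2015; Allen et al., 2015).

## 2. Formulation

### 2.1. Collaborative Filtering with Manipulators

Rows are items and columns are users. The ground truth $Y\in[-k,k]^{m\times n}$ has rank at most $r$. The honest ratings $\widehat Y_{ij}\in[-k,k]$ are independent with means $Y_{ij}+E_{ij}$, where $E$ is an arbitrary fixed error matrix. Each entry belongs to the observed set $\Omega$ with probability $p\le1/2$, independently of everything else, and $P_\Omega$ sets the other entries to zero. We write $d=pm$ and assume $1\le r\le d$.

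The attacker sees $Y$, $\widehat Y$ and $\Omega$. It appends $n_e$ profiles, with any ratings in $[-k,k]$ on any items, and shuffles the $N=n+n_e$ columns. An estimator predicts all $N$ columns. If $Y^*$ denotes its predictions for the honest ones, its error is
$$\mathrm{RMSE}_Y=\|Y^*-Y\|_F/\sqrt{mn}.$$

In programs and proofs we rescale to $k=1$. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|_{L_\ell}$ for moment norms. Positive constants $c_t,C_t$ depend only on $t$ and may change from line to line.

### 2.2. Matrix Factorization of Order $t$

Let $B\in\mathbb R^{m\times N}$ hold the submitted ratings, with zeros elsewhere. Any column with more than $2d$ ratings is set to zero. Our estimator is
$$\min_{X\in[-1,1]^{m\times N}}\ \frac p2\|X\|_F^2-\langle B,X\rangle+2\max_{\Phi(R)\le\Lambda}\langle R,X\rangle. \tag{1}$$
The first two terms are the squared loss in the form used by Koltchinskii et al. (2011). The function $\Phi$ measures how hard it is to explain a residual $R$ as sampling noise.

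**Definition 1.** A *load* is a $[0,\infty]$-valued function $\Phi$ on matrices with $m$ rows. For each number of columns it is convex, vanishes at $0$, has compact sublevel sets, and is invariant under column permutations. In addition,
$$\Phi(R)\le\Phi([R\mid R'])\le\Phi(R)+\Phi(R').$$

For example, $\Phi(R)=\|R\|_2^2/p$ is a load. It gives the penalty $\sqrt{p\Lambda}\,\min_{X=UV^T}(\|U\|_F^2+\|V\|_F^2)$, which is the usual regularizer with an unrestricted number of factors.

To define higher orders, let $\nu$ be the law of $\zeta\in\{0,\pm1\}^m$ with independent coordinates and $\Pr(\zeta_i=1)=\Pr(\zeta_i=-1)=p/2$. This is the profile of a user who rates by tossing coins. Let $\mathcal P_s$ be the space of functions on $\{0,\pm1\}^m$ given by polynomials of degree at most $s$. A *pseudo-measure* is a linear functional $\mathcal L$ on $\mathcal P_{2t}$ with $\mathcal L(1)\le1$ and $\mathcal L(f^2)\ge0$ for all $f\in\mathcal P_t$.

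**Definition 2.** For $R$ with columns $\rho_j$, let $\Phi_t(R)$ be the least $\Lambda$ for which there are pseudo-measures $\mathcal L_j$ satisfying
$$\mathcal L_j(\zeta)=\rho_j\ \text{ for all } j,\qquad \sum_j\mathcal L_j(f^2)\le\Lambda\,\mathbb E_\nu f^2\ \text{ for all } f\in\mathcal P_t. \tag{2}$$
If there is no such $\Lambda$, put $\Phi_t(R)=\infty$.

This is a load. The constraints are jointly convex, and families $(\mathcal L_j)$ can be restricted and concatenated. Sublevel sets are compact because squares span $\mathcal P_{2t}$. We call (1) with $\Phi=\Phi_t$ *matrix factorization of order $t$*.

The dual form explains the name. The maximum in (1) equals the minimum of $\Lambda\sum_a\mathbb E_\nu f_a^2+\sum_jc_j$ over $f_a\in\mathcal P_t$ and $c_j\ge0$, subject to $c_j+\sum_af_a^2-\langle x_j,\zeta\rangle$ being a sum of squares from $\mathcal P_t$ for every column $x_j$. The $f_a$ are item factors shared by all users, and ordinary factorization restricts them to be linear. The proofs do not use this form.

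### 2.3. Algorithms

The constraints on $(\mathcal L_j)$ are semidefinite and have size $Nm^{O(t)}$. In monomial coordinates, the feasible set has entries bounded by $\Lambda$. It contains a ball of radius $\min(1,\Lambda/N)\,m^{-O(t)}$ around the point $\mathcal L_j=\frac12\min(1,\Lambda/N)\,\mathbb E_\nu$.

For the $\Lambda$ in Theorem 1, the ellipsoid method therefore solves (1) to inverse-polynomial accuracy in time $(Nm^t)^{O(1)}$. The objective is $p$-strongly convex, so such a solution is close to the exact minimizer, which is what we analyze.

## 3. Stability

This section shows that the honest predictions remain accurate under any attack of bounded size. Put
$$T=\frac{d^t}{r^{\lceil t/2\rceil}},\qquad \Lambda_0=8n+(t+1)(6m)^t\log(m+1),\qquad \eta=\frac{N\Lambda_0}{n^2T}.$$

**Theorem 1.** *In the model of Section 2.1, matrix factorization of order $t$ with $\Lambda=nT\eta^{2t/(2t+1)}$ satisfies, for every attack,*
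$$\mathbb E\,\mathrm{RMSE}_Y\le\frac{\|E\|_F}{\sqrt{mn}}+C_tk\left[\Big(\frac rd\Big)^{1/4}+\eta^{1/(4t+2)}\right].$$

If $n\ge m^t\log m$, then $\eta\le C_t/(\alpha T)$, where $\alpha=n/N$. For any fixed accuracy it then suffices that each honest user supply, on average,
$$d\gtrsim r+\big(r^{\lceil t/2\rceil}/\alpha\big)^{1/t}$$
ratings. Going from order one to order two reduces this from $r/\alpha$ to $r+\sqrt{r/\alpha}$.

#### Comparison with related work

The term $k(r/d)^{1/4}$ is the remainder in Theorem 1 of Wang & Xu (2012), without its logarithm. The attack affects only the last term. Table 1 compares the numbers of manipulators allowed. Chen et al. prove the stronger conclusion of exact recovery. They also show, for square matrices, that recovering the subspace exactly is impossible once $n_e/n\ge2p/(\mu r)$.

| | Conclusion | Main assumptions | $n_e/n$ |
|---|---|---|---|
| Wang & Xu, Prop. 4 | small RMSE | random subspace, condition number $\kappa$, $p>m^{-1/4}$ | $O(1/(\kappa^2r\sqrt n))$ |
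| Chen et al. | exact | incoherence $\mu$, attack independent of $\Omega$ | $\tilde O(p/(\mu r)^{3/2})$ |
| Klopp et al. | small RMSE | bounded entries | $o(1)$ |
| Theorem 1 | small RMSE | bounded entries, $n\ge m^t\log m$ | $o(d^t/r^{\lceil t/2\rceil})$ |

*Table 1. Guarantees for rank-$r$ completion with manipulators.*

### 3.1. Proof of Stability Theorem

The idea is to replace the fitted residuals of the honest users by their true noise. Loads are subadditive, so shrinking the manipulators' residuals by the fraction $\Lambda_0/\Lambda$ makes room for this replacement. The manipulators then enter the bound only through that fraction.

Order the columns so that $B=[B_h\mid B_e]$, with the honest ones first, and define
$$w(\Lambda)=\max\{|\langle R,Y\rangle|:\ R\in\mathbb R^{m\times n},\ \Phi(R)\le\Lambda\}.$$

**Theorem 2.** *Let $\Phi$ be any load and $0<\Lambda_0\le\Lambda$ any numbers. Suppose $B_h=p(Y+E)+2G+Z$ with $\Phi(G)\le\Lambda_0$. Then the minimizer of (1) satisfies*
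$$\mathrm{RMSE}_Y\le\frac{\|E\|_F}{\sqrt{mn}}+\left(\frac{2\|Z\|_1}{dn}+\frac{2\Lambda_0n_e}{\Lambda n}+\frac{4w(\Lambda)}{dn}\right)^{1/2}.$$

*Proof.* Let $X=[Y^*\mid X_e]$ be the minimizer. By the subgradient condition, some $R=[R_h\mid R_e]$ attaining the maximum in (1) satisfies
$$\langle pX-B+2R,\ X'-X\rangle\ge0\quad\text{for all } X'\in[-1,1]^{m\times N}. \tag{3}$$
Taking $X'=[Y^*\mid0]$ gives $2\langle R_e,X_e\rangle\le\langle B_e,X_e\rangle\le2dn_e$.

Let $\theta=1-\Lambda_0/\Lambda$. By Definition 1, $\Phi([G\mid\theta R_e])\le\Lambda_0+\theta\Lambda=\Lambda$. Since $R$ attains the maximum,
$$\langle G-R_h,Y^*\rangle\le(1-\theta)\langle R_e,X_e\rangle\le\frac{\Lambda_0}{\Lambda}dn_e. \tag{4}$$

Now take $X'=[Y\mid X_e]$ in (3) and put $\Delta=Y^*-Y$. This gives
$$p\|\Delta\|_F^2\le p\langle E,\Delta\rangle+\langle Z,\Delta\rangle+2\langle G-R_h,Y^*\rangle+2\langle R_h-G,Y\rangle.$$
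Both $G$ and $R_h$ have load at most $\Lambda$, and $|\Delta_{ij}|\le2$. With (4), we get
$$p\|\Delta\|_F^2\le p\|E\|_F\|\Delta\|_F+2\|Z\|_1+2\frac{\Lambda_0}{\Lambda}dn_e+4w(\Lambda).$$
Divide by $pmn=dn$, and use that $x^2\le ax+b$ implies $x\le a+\sqrt b$ for $a,b\ge0$. ∎

Two properties of $\Phi_t$ remain to be supplied: honest noise has small load, and a matrix of small load is nearly orthogonal to $Y$. They are proved in Appendices A and B.

**Lemma 1.** *There are $G$ and $Z$, depending only on the honest data, such that $B_h=p(Y+E)+2G+Z$, $\ \mathbb E\|Z\|_1\le6n$, and $\Pr(\Phi_t(G)>\Lambda_0)\le1/m$.*

**Lemma 2.** *For $\Phi=\Phi_t$ and every $\Lambda>0$,*
$$\frac{w(\Lambda)}{dn}\le C_t\left[\sqrt{\frac rd}+\Big(\frac{\Lambda}{nT}\Big)^{1/(2t)}\right].$$

*Proof of Theorem 1.* Since $\mathrm{RMSE}_Y\le2$, we may assume $\eta\le1$. The choice of $\Lambda$ gives
$$\frac{\Lambda_0N}{\Lambda n}=\Big(\frac\Lambda{nT}\Big)^{1/(2t)}=\eta^{1/(2t+1)},$$
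so $\Lambda\ge\Lambda_0$. On the event $\Phi_t(G)\le\Lambda_0$, apply Theorem 2 and Lemma 2, and take expectations using Jensen's inequality. The term with $Z$ contributes at most $\sqrt{12/d}$, and the complementary event at most $2/m$. Both are $O((r/d)^{1/4})$. ∎

**Remark 1.** The case $t=1$ also holds for the usual regularizer. Testing (2) on linear functions gives $\|R\|_2^2/p\le\Phi_1(R)$, so Lemma 1 applies to that load. Lemma 2 follows from $|\langle R,Y\rangle|\le\|R\|_2\sqrt{rmn}$.

## 4. The Camouflage Attack

We now show that about $T$ manipulators per honest user can hide the honest population from two standard classes of algorithms.

### 4.1. Attack Theorem

Let $P$ be the law of a random profile, honest or fake. A *statistical-query algorithm at sample size $N$* adaptively chooses real functions $\phi$ of a profile. For each, an oracle returns $\mathbb E_P\phi$ up to an error of $\sqrt{\mathrm{Var}_P(\phi)/N}$. The algorithm then outputs a rule that predicts a user's preferences from that user's profile. Its computation is unrestricted.

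This oracle is at least as accurate as $\mathrm{VSTAT}(N)$ of Feldman et al. (2017). It models training procedures that update shared parameters through averages over users, as alternating least squares does.

**Theorem 3.** *Let $d\ge r\log(er)$. There are $\alpha\ge c_t/T$, a law $Q$, and laws $P_u$ indexed by $u\in\{\pm1\}^m$, with the following properties. Each $P_u$ is a mixture that gives weight $\alpha$ to honest noiseless profiles, whose preferences are sign vectors in an $r$-dimensional subspace determined by $u$. Let $u$ be uniform, let $\ell\ge2$ be even, and suppose*
$$\tau:=N(\ell d^2/m)^{t+1}\le c_t.$$

*(i) There is a valid oracle for which every algorithm making at most $J$ queries has expected mean squared error at least $1-p-4J2^{-\ell}$ on a new honest user.*

*(ii) If $F$ is a sum of functions that each depend on at most $\ell$ of $N$ independent profiles, then*
$$\big|\mathbb E_u\mathbb E_{P_u^N}F-\mathbb E_{Q^N}F\big|\le C_t\sqrt{\tau\,\mathrm{Var}_{Q^N}F}.$$

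Predicting zero has mean squared error $1$. The attacker needs to know only the subspace and never sees an honest rating.

### 4.2. Proof of Attack Theorem

We use hypercontractivity (O'Donnell, 2014, Ch. 9): a polynomial $f$ of degree at most $D$ in independent uniform signs satisfies
$$\|f\|_{L_\ell}\le(\ell-1)^{D/2}\|f\|_{L_2}\qquad(\ell\ge2). \tag{5}$$
Write $x_S=\prod_{i\in S}x_i$. For a measure $\mu$ on a cube put $\hat\mu(S)=\int x_S\,d\mu$, and for a function $f$ put $\hat f(S)=\mathbb E[fx_S]$ under the uniform law. The next lemma is a duality argument familiar from the study of limited independence (cf. O'Donnell & Zhao, 2018).

**Lemma 3.** *Given reals $(a_S)_{|S|\le D}$, there is a function $f$ on the cube with $\hat f(S)=a_S$ for $|S|\le D$ and $\|f\|_\infty\le3^D(\sum a_S^2)^{1/2}$.*

*Proof.* For $g$ of degree at most $D$, Hölder's inequality gives $\|g\|_{L_2}\le\|g\|_{L_1}^{1/3}\|g\|_{L_4}^{2/3}$. With (5), this yields $\|g\|_{L_2}\le3^D\|g\|_{L_1}$. So the functional $g\mapsto\sum a_S\hat g(S)$ has norm at most $3^D(\sum a_S^2)^{1/2}$ on this subspace of $L_1$. Extend it by Hahn–Banach and let $f$ represent the extension. ∎

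*Proof of Theorem 3.*

**Part 1: Cancelling moments.** Split the items into $r$ nonempty blocks of size at most $2m/r$. An honest user draws a uniform sign for each block. The user's preference for item $i$ is $u_i$ times the sign of its block.

Fix the set $\omega$ of rated items, and first take $u=(1,\dots,1)$. Let $h$ be the law of the honest ratings on $\{\pm1\}^\omega$. Let $K=K(\omega)$ be the largest number of items of $\omega$ in one block, with $K(\emptyset)=1$. Call $S\subseteq\omega$ *paired* if it meets every block in an even number of items. Then $\hat h(S)$ is $1$ for paired $S$ and $0$ otherwise. There are at most $(rK^2)^s$ paired sets of size $2s$.

Put $D=2t+1$ and $a=3^{-D}$. Within one block, apply Lemma 3 with coefficient $(-a/K)^{|S|/2}$ for nonempty $S$ of even size, and $0$ otherwise. The squares of these coefficients sum to at most
$$\sum_{s\ge1}\binom K{2s}(a/K)^{2s}\le\cosh a-1\le a^2.$$
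The resulting function is bounded by $1$, so adding $1$ to it gives a probability density. Let $h^-$ be the product of these laws over the blocks. For $|S|\le D$, the coefficient $\hat h^-(S)$ is $(-a/K)^{|S|/2}$ if $S$ is paired and $0$ otherwise.

Set $\sigma=(K/a)^t$ for odd $t$ and $\sigma=0$ for even $t$, and let $\mu^0=h+\sigma h^-$. On a paired set of size $2s$, with $1\le s\le t$, its coefficient is $1+\sigma(-a/K)^s$. This has absolute value at most $2(K/a)^{t-s}$, and it vanishes when $s=t$ is odd. Hence only $s\le2\lfloor t/2\rfloor$ contribute, and
$$\Big(\sum_{1\le|S|\le D}\hat\mu^0(S)^2\Big)^{1/2}\le2t\,a^{-t}K^tr^{\lfloor t/2\rfloor}.$$

By Lemma 3 there is a mean-zero $f$ with $\hat f(S)=\hat\mu^0(S)$ for $1\le|S|\le D$ and $\|f\|_\infty\le M/4$, where
$$M=M(\omega)=8t\,a^{-t-1}K^tr^{\lfloor t/2\rfloor}.$$
Also $1+\sigma\le M/4$. With $\mathsf U$ the uniform law, define
$$\mu_\omega=\mu^0+(M-1-\sigma-f)\,\mathsf U.$$
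This measure has mass $M$, and
$$\mu_\omega\ge h+\tfrac M2\mathsf U,\qquad \hat\mu_\omega(S)=0\quad\text{for } 1\le|S|\le2t+1. \tag{6}$$

Let $\pi$ be the Bernoulli($p$) law of $\omega$, and put $\alpha=1/\mathbb E_\pi M$. For a profile $(\omega,x)$ define
$$P_u(\omega,x)=\alpha\,\pi(\omega)\,\mu_\omega\big((u_ix_i)_{i\in\omega}\big),\qquad Q(\omega,x)=\alpha\,\pi(\omega)M(\omega)2^{-|\omega|}.$$
Both are probability laws. By (6), $P_u$ is at least $\alpha$ times the honest law plus $Q/2$. The manipulators draw their profiles from the part of $P_u$ that remains after the honest part is removed.

Finally, $\mathbb E_\pi e^K\le e+re^{4d/r}\le e^{5d/r}$, because $d/r\ge\log(er)$. Thus $\mathbb E_\pi K^t\le C_t(d/r)^t$, and $1/\alpha\le C_tr^{\lfloor t/2\rfloor}(d/r)^t=C_tT$.

**Part 2: Bounding correlations.** Let $\lambda_u=dP_u/dQ-1$ and $\chi(u,u')=\mathbb E_Q[\lambda_u\lambda_{u'}]$. By Parseval's identity and (6),
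$$\chi(u,u')=\sum_{|S|\ge2t+2}b_S\,u_Su'_S,\qquad b_S=\mathbb E_Q\Big[1_{\{S\subseteq\omega\}}\frac{\hat\mu_\omega(S)^2}{M(\omega)^2}\Big].$$
Since $K(\omega\cup S)\le(1+|S|)K(\omega)$, we have
$$0\le b_S\le Q(S\subseteq\omega)=\alpha p^{|S|}\,\mathbb E_\pi M(\omega\cup S)\le(1+|S|)^tp^{|S|}.$$

Let $u,u'$ be independent and uniform, and apply (5) to each degree separately. Using $\binom ms\le m^s/s!$ and $\ell mp^2=\ell d^2/m\le1$, we obtain
$$\|\chi\|_{L_\ell}\le\sum_{s\ge2t+2}\frac{(1+s)^t}{\sqrt{s!}}\Big(\frac{\ell d^2}m\Big)^{s/2}\le C_t\Big(\frac{\ell d^2}m\Big)^{t+1}.$$
So $\kappa:=N\|\chi\|_{L_\ell}\le C_t\tau$. Choose $c_t$ small enough that $\kappa\le1/8$.

**Part 3: Consequences.** These steps follow the usual route (Feldman et al., 2017; Brennan et al., 2021).

For (i), center a query $\phi$ under $Q$. By Cauchy–Schwarz in $L_2(Q^\ell)$,
$$\mathbb E_u(\mathbb E_{P_u}\phi)^\ell=\langle\phi^{\otimes\ell},\mathbb E_u\lambda_u^{\otimes\ell}\rangle\le(\kappa\,\mathrm{Var}_Q\phi/N)^{\ell/2}.$$
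Since $P_u\ge Q/2$, we have $\mathrm{Var}_{P_u}\phi\ge\frac12\mathrm{Var}_Q\phi$. By Markov's inequality, $\mathbb E_Q\phi$ is a valid answer except for a fraction $(2\kappa)^{\ell/2}\le2^{-\ell}$ of the vectors $u$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random choices. Except with probability $J2^{-\ell}$, it outputs one fixed rule that does not depend on $u$. We may clip its predictions to $[-1,1]$, so that its loss is at most $4$. For uniform $u$, the unrated preferences of an honest user are uniform signs independent of the profile. The fixed rule therefore has expected loss at least $1-p$, and (i) follows.

For (ii), write the likelihood ratio of the profiles $z_1,\dots,z_N$ as
$$\sum_{A\subseteq[N]}\mathbb E_u\prod_{j\in A}\lambda_u(z_j).$$
The terms are orthogonal under $Q^N$, and term $A$ has squared norm $\mathbb E\chi^{|A|}$. Those with $|A|>\ell$ are orthogonal to $F$. The remaining nonconstant terms have total squared norm at most $\sum_{s=1}^\ell\kappa^s/s!\le2\kappa$. Cauchy–Schwarz gives (ii). ∎

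**Remark 2.** Part (ii) bears on prediction because a good predictor yields a test. Withhold each rating with probability $1/2$ and predict from the rest. Say that a profile passes if at least $d/4$ of its ratings were withheld and at least three quarters of those have the predicted sign. Under $Q$, a profile passes with probability at most $e^{-d/32}$, which is $o(\alpha)$ as $d\to\infty$. Under $P_u$, a predictor with vanishing error makes almost all honest profiles pass.

## 5. Robustness with Unlimited Computation

The attack of Section 4 leaves enough information for accurate prediction. To show this, we apply Theorem 2 with a load that searches over all subspaces. The proof is in Appendix C.

**Theorem 4.** *Let $0<\epsilon\le1/8$ and $s=r\log(2r/\epsilon)$. Suppose*
$$d\ge\frac{4s}{\epsilon^2},\qquad \frac Nn\le\epsilon^2\min\Big\{e^{\epsilon^2d/4},\ \frac n{ms}\Big\}.$$
*Then some estimator satisfies $\mathbb E\,\mathrm{RMSE}_Y\le\|E\|_F/\sqrt{mn}+Ck\sqrt\epsilon$ for every attack, where $C$ is an absolute constant.*

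## 6. The Number of Tolerable Manipulators

For sparse ratings, the three results combine as follows.

**Corollary 1.** *Fix a non-integer $\gamma>1$ and put $t=\lfloor\gamma\rfloor$. Let $m\to\infty$ with $n=m^{\gamma+o(1)}$, $d=m^{o(1)}$, $d/(r\log(er))\to\infty$ and $E=0$.*

*(a) If $n_e=o(nd^t/r^{\lceil t/2\rceil})$, a polynomial-time algorithm achieves $\mathbb E\,\mathrm{RMSE}_Y=o(k)$ against every attack.*

*(b) There is a random population with, in expectation, $(1+o(1))n$ honest users and $O(nd^t/r^{\lceil t/2\rceil})$ manipulators, such that the following holds for some $c>0$ and some valid oracle. Every statistical-query algorithm making at most $\exp(m^c)$ queries has mean squared error at least $(1-o(1))k^2$.*

*(c) For every fixed $A$, unlimited computation achieves $\mathbb E\,\mathrm{RMSE}_Y=o(k)$ against $nd^A$ manipulators.*

*Proof.* For (a), we have $\Lambda_0=O(n)$ and $T\to\infty$, so $\eta\to0$ in Theorem 1. For (b), apply Theorem 3 with $N=\lceil n/\alpha\rceil=m^{\gamma+o(1)}$ and an even $\ell\sim m^{2c}$, where $2c<1-\gamma/(t+1)$. Then $\tau\to0$ and $J2^{-\ell}\to0$. For (c), the conditions of Theorem 4 eventually hold for every fixed $\epsilon$. ∎

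## 7. Concluding Discussions

Regularized factorization is the first member of a hierarchy. Each further factor of $m$ in the number of honest users allows one more order. That order multiplies the tolerable ratio of manipulators by $d$ if it is even and by $d/r$ if it is odd. In the range of Corollary 1, statistical-query algorithms cannot do better.

Several limits should be kept in view. The lower bound concerns restricted models, and we have not implemented (1) within them. It is evidence of hardness for general polynomial-time algorithms, and such evidence can fail, as Jia & Vijayaraghavan (2026) show for a different subspace recovery problem. Our bounds match in the number of manipulators, but we do not claim that the error exponents in Theorem 1 are optimal. The transition between consecutive orders is also open, as is a practical solver for order two.

# Appendices

## A. Proof of Lemma 1: Load of the Honest Noise

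We express the noise as a conditional mean of a sample from $\nu$, and then apply the following inequality.

**Lemma A.1** (Matrix Chernoff; Tropp, 2012). *Let $M_j$ be independent positive semidefinite $s\times s$ matrices with $\|M_j\|_2\le b$ and $\|\sum_j\mathbb EM_j\|_2\le n$. Then, for $x\ge n$,*
$$\Pr\Big(\big\|\textstyle\sum_jM_j\big\|_2\ge x\Big)\le s(en/x)^{x/b}.$$

*Proof of Lemma 1.*

**Step 1: Coupling.** Let $G^0=\frac12(P_\Omega\widehat Y-p(Y+E))$. Its entries are independent, and each entry $g$ satisfies $|g|\le1$, $\mathbb Eg=0$ and $p':=\mathbb E|g|\le p$.

Given $g$, draw $\zeta_{ij}$ with fresh randomness as follows. With probability $|g|$, set it to $\mathrm{sign}(g)$. Otherwise, set it to a uniform sign with probability $(p-p')/(1-p')$, and to $0$ with the remaining probability. Then $\mathbb E[\zeta_{ij}\mid g]=g$, $\mathbb E\zeta_{ij}=0$ and $\Pr(\zeta_{ij}\ne0)=p$. Hence the columns $\zeta_j$ are independent with law $\nu$.

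Let $\mathcal D_j$ be the data of honest user $j$, and define the pseudo-measure
$$\mathcal L_j(f)=\mathbb E\big[f(\zeta_j)\,1_{\{\|\zeta_j\|_1\le2d\}}\mid\mathcal D_j\big].$$
Let $G$ have columns $\mathcal L_j(\zeta)$, and put $Z=(B_h-P_\Omega\widehat Y)+2(G^0-G)$. This gives the required decomposition. For $W\sim\mathrm{Bin}(m,p)$,
$$\mathbb E[W1_{\{W>2d\}}]\le2\,\mathbb E(W-d)^2/d\le2.$$
Applying this to both parts of $Z$ gives $\mathbb E\|Z\|_1\le2n+4n$.

**Step 2: Concentration.** Let $\varphi$ be a vector listing an $L_2(\nu)$-orthonormal basis of $\mathcal P_t$. It has at most $(m+1)^t$ entries. The matrices $M_j=\mathcal L_j(\varphi\varphi^T)$ are independent and positive semidefinite, with $\mathbb EM_j\preceq I$. By Definition 2, $\Phi_t(G)\le\|\sum_jM_j\|_2$.

The quantity $\|\varphi(\zeta)\|^2=\max_{0\ne f\in\mathcal P_t}f(\zeta)^2/\mathbb E_\nu f^2$ can only grow if we enlarge $\mathcal P_t$ to the span of all functions of at most $t$ coordinates. Let $\nu_1$ be the law of one coordinate. A product basis of the larger space gives
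$$\|\varphi(\zeta)\|^2\le\sum_{|S|\le t}\prod_{i\in S}\Big(\frac1{\nu_1(\zeta_i)}-1\Big)\le\Big(1+m+\frac{2\|\zeta\|_1}p\Big)^t,$$
where we used $p\le1/2$. This is at most $(6m)^t$ when $\|\zeta\|_1\le2d$, so $\|M_j\|_2\le(6m)^t$. Since $\Lambda_0\ge e^2n$, Lemma A.1 bounds the failure probability by
$$(m+1)^te^{-\Lambda_0/(6m)^t}\le1/m. \qquad ∎$$

## B. Proof of Lemma 2: Correlation with the Ground Truth

We test (2) on a polynomial in the energy that $\zeta$ has in the true subspace. This energy has mean at most $r$ but fluctuates only by $O(\sqrt r)$. That difference is the source of the factor $r^{\lceil t/2\rceil}$ in place of $r^t$.

*Proof of Lemma 2.*

**Step 1: A balanced factorization.** By John's theorem, the column space of $Y$ carries a Euclidean norm $|\cdot|$ with $\|y\|_\infty\le|y|\le\sqrt r\|y\|_\infty$. Let the columns of $U$ be an orthonormal basis of that space for the Euclidean norm $(|y|^2/r+\|y\|_2^2/m)^{1/2}$. Write $u_i$ for the rows of $U$, and $Uv_j$ for the columns of $Y$. Then
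$$\|u_i\|^2\le r,\qquad U^TU\preceq mI,\qquad\|v_j\|^2\le2. \tag{B.1}$$

**Step 2: Fluctuations of the energy.** Let $z=\|U^T\zeta\|^2/d$ and $\bar z=\mathbb E_\nu z$. We claim that
$$\bar z\le r,\qquad\|z-\bar z\|_{L_{2t}}\le C_t\sqrt r. \tag{B.2}$$
Write $\zeta_i=\delta_ix_i$, with independent Bernoulli($p$) variables $\delta_i$ and uniform signs $x_i$. Put $\Sigma=\frac1d\sum_i\delta_iu_iu_i^T$. Then $\mathbb E\Sigma\preceq I$, so $\bar z=\mathrm{tr}\,\mathbb E\Sigma\le r$ and $\|\mathbb E\Sigma\|_F\le\sqrt r$.

For vectors $h_i$ in a Hilbert space, symmetrization and the Khintchine–Kahane inequality give
$$\Big\|\sum_i(\delta_i-p)h_i\Big\|_{L_{2t}}\le C_t\max_i\|h_i\|\,\Big\|\big(\textstyle\sum_i\delta_i\big)^{1/2}\Big\|_{L_{2t}}\le C_t\sqrt d\,\max_i\|h_i\|.$$
Apply this to $h_i=\|u_i\|^2/d$ and to $h_i=u_iu_i^T/d$, both of norm at most $r/d$. Since $r/\sqrt d\le\sqrt r$, both $\mathrm{tr}\,\Sigma-\bar z$ and $\|\Sigma\|_F$ have $L_{2t}$ norm at most $C_t\sqrt r$.

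Given $\delta$, the remainder
$$z-\mathrm{tr}\,\Sigma=\frac1d\sum_{i\ne i'}\delta_i\delta_{i'}x_ix_{i'}\langle u_i,u_{i'}\rangle$$
has degree two in $x$ and second moment at most $2\|\Sigma\|_F^2$. Applying (5) conditionally proves (B.2).

**Step 3: The test polynomial.** Define
$$q(z)=\begin{cases}(z-\bar z)^t,&t\text{ even},\\ z\,(z-\bar z)^{t-1},&t\text{ odd}.\end{cases}$$
By (B.2), $\mathbb E_\nu q\le C_tr^{\lceil t/2\rceil}$.

A univariate polynomial of degree at most $t$ that is nonnegative on $[0,\infty)$ can be written as $\sigma_0(z)+z\sigma_1(z)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $t$ (see Powers & Reznick, 2000). Our $z$ is a sum of squares of linear forms in $\zeta$. Every such polynomial is therefore a sum of squares of elements of $\mathcal P_t$.

This applies to $q$. For any $\beta>0$ it also applies to
$$\bar z+\beta+\beta^{1-t}q(z)-z.$$
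Indeed, nonnegativity is clear for $0\le z\le\bar z+\beta$, and for larger $z$ we have $q(z)\ge(z-\bar z)^t\ge\beta^{t-1}(z-\bar z)$.

Now let $R\in\mathbb R^{m\times n}$ have $\Phi_t(R)\le\Lambda$, with pseudo-measures $\mathcal L_j$ as in (2). The two sum-of-squares representations give
$$\sum_j\mathcal L_j(q)\le\Lambda\,\mathbb E_\nu q,\qquad\mathcal L_j(z)\le r+\beta+\beta^{1-t}\mathcal L_j(q).$$
Choose $\beta=(\Lambda r^{\lceil t/2\rceil}/n)^{1/t}=d\,(\Lambda/(nT))^{1/t}$. Then $\sum_j\mathcal L_j(z)\le n(r+C_t\beta)$.

For linear $f$, Cauchy–Schwarz gives $\mathcal L_j(f)^2\le\mathcal L_j(1)\mathcal L_j(f^2)\le\mathcal L_j(f^2)$. Hence $\|U^T\rho_j\|^2\le d\,\mathcal L_j(z)$. By (B.1),
$$|\langle R,Y\rangle|\le\sqrt2\sum_j\|U^T\rho_j\|\le n\sqrt{2d(r+C_t\beta)}.$$
Dividing by $dn$ proves the lemma. ∎

## C. Proof of Theorem 4: Unlimited Computation

For an $r$-dimensional subspace $\mathcal N\subseteq\mathbb R^m$, let $h_{\mathcal N}(\rho)=\max\{\langle y,\rho\rangle:y\in\mathcal N,\ \|y\|_\infty\le1\}$. Define
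$$\Phi(R)=\sup_{\mathcal N}\sum_j\big(h_{\mathcal N}(\rho_j)-5\epsilon d\big)_+.$$
This is a load. Its sublevel sets are bounded because $\sup_{\mathcal N}h_{\mathcal N}(\rho)=\|\rho\|_1$. Take $\Lambda=\epsilon dn$. Choosing $\mathcal N$ to contain the columns of $Y$ shows that $w(\Lambda)\le6\epsilon dn$.

Let $G^0$ be as in Appendix A, with columns $g_j^0$. Obtain $G$, with columns $g_j$, by setting to zero the columns of users with more than $2d$ ratings. Then $\|g_j\|_1\le2d$. The matrix $Z=B_h-p(Y+E)-2G$ is supported on the zeroed columns and has $\ell_1$ norm at most $d$ on each. Chebyshev's inequality gives $\mathbb E\|Z\|_1\le n$.

We next discretize the subspaces. Choose $\Gamma\subset[-1,1]$ with $|\Gamma|\le2r/\epsilon$, such that every point of $[-1,1]$ is within $\epsilon/r$ of $\Gamma$. By Auerbach's lemma, each $\mathcal N$ has a basis $U\in[-1,1]^{m\times r}$ in which every $y\in\mathcal N$ with $\|y\|_\infty\le1$ has coordinates $v\in[-1,1]^r$. Round $U$ and $v$ entrywise to $U'$ and $v'$ with entries in $\Gamma$. Then $\|y-\mathrm{clip}(U'v')\|_\infty\le2\epsilon$, where clip projects onto $[-1,1]^m$.

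Call user $j$ *exceptional for $U'$* if $\langle\mathrm{clip}(U'v'),g_j^0\rangle>\epsilon d$ for some $v'\in\Gamma^r$. Each such inner product is a sum of independent centered terms bounded by $1$, with total variance at most $d/4$. By Bernstein's inequality and a union bound, a user is exceptional with probability at most $e^{s-\epsilon^2d/2}\le e^{-\epsilon^2d/4}$.

The number $W$ of exceptional users thus satisfies $\mathbb Ee^W\le\exp(2ne^{-\epsilon^2d/4})$. There are at most $e^{ms}$ matrices $U'$. With probability at least $1-e^{-ms}\ge1-\epsilon$, all of them have $W\le2ne^{-\epsilon^2d/4}+2ms$.

A user who is not exceptional has $h_{\mathcal N}(g_j)\le\epsilon d+2\epsilon\cdot2d=5\epsilon d$, and every user has $h_{\mathcal N}(g_j)\le2d$. On the event above, the hypothesis on $N/n$ therefore gives
$$\Phi(G)\le4d\big(ne^{-\epsilon^2d/4}+ms\big)\le8\epsilon\Lambda\frac nN\le\Lambda.$$
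Apply Theorem 2 with $8\epsilon\Lambda n/N$ in the role of $\Lambda_0$, and take expectations:
$$\mathbb E\,\mathrm{RMSE}_Y\le\frac{\|E\|_F}{\sqrt{mn}}+\sqrt{\frac2d+16\epsilon+24\epsilon}+2\epsilon.$$
Since $1/d\le\epsilon$, the theorem follows. ∎
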